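\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{natbib,booktabs,amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\ent}{\mathcal{H}}
\newcommand{\uniq}{\mathcal{U}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Learning Rate Thresholds for\\ Minimizing Expected Cardinality via Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji, N\'ehale-Ezzine and Korablyov state that gradient descent on the entropy of $s$ probability masses reduces expected cardinality, the mean number of distinct states in $m$ draws. We show that this requires a bound on the learning rate, and we find the bound. For runs that start from a probability vector and $2\le m=o(s)$, it is $(c_*+o(1))(\log s/s)^2$, with an explicit constant $c_*\approx21$. For a single step and fixed $m$, it is $(2+o(1))/(s\log s)$. With unrestricted rates, the largest factor by which expected cardinality can grow is $(\frac12+o(1))\log s/\log\log s$. Entropy itself decreases at every learning rate, and so does expected cardinality if $s\le100$ or $m>s$.
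\end{abstract}

\section{Introduction}

Entropy is often minimized in the hope of obtaining a representation that uses few states. \citet{ji} examined this hope in a basic model, where a vector of $s$ non-negative masses follows the negative gradient of its normalized entropy and is clipped at zero. They measured compactness by the expected cardinality of a sample of $m$ draws. Their Theorem 2.13 states that each step reduces this quantity for every $m>1$, with no condition on the learning rate.

Several results make such a statement plausible. Moving probability from less likely to more likely states is monotone in the majorization order \citep{moa}, and therefore reduces the number of distinct outcomes \citep{wong}. Truncating a distribution or lowering its temperature reduces entropy \citep{nadeem}, and gradient flow through a softmax can drive it to a one-hot vector \citep{varre}. On the other hand, \citet{srivastava} observes empirically that self-training can remove rare words while making the frequent ones less dominant.

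We show that entropy minimization itself can do this. Clipping many light states can increase the total mass, and the heaviest states then lose probability to the middle ones. The proof of \citet{ji} uses that the sorted vector of probability changes has one sign change. Here it has two, and the conclusion can fail. We determine how much of the theorem can be recovered, with a matching construction for each of the three quantities in Table~\ref{tab}. We know of no earlier bounds on them. The threshold for a whole run is smaller than that for its first step by a factor of almost $s$, and runs that witness it can start arbitrarily close to the uniform distribution.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Quantity & Value as $s\to\infty$ & Theorem\\
\midrule
Rate threshold for one step, $m$ fixed & $\sim 2/(s\log s)$ & \ref{t:step}\\
Rate threshold for a run, $m=o(s)$ & $\sim c_*(\log s/s)^2$ & \ref{t:run}\\
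Largest growth factor over all $m$ and all rates & $\sim\log s/(2\log\log s)$ & \ref{t:factor}\\
\bottomrule
\end{tabular}
\caption{Worst-case behaviour of expected cardinality, for initial total mass $1$.}\label{tab}
\end{table}

\section{Discrete variable case}

Let $z\in\mathbb R_{\ge0}^s$ be non-zero and let $p=z/\|z\|_1$. Logarithms are natural, sums run over states of positive mass, and $s,m\ge2$ are integers. Entropy and expected cardinality are
\[
\ent(z)=-\sum_ip_i\log p_i,\qquad \uniq(z,m)=\sum_if(p_i),\qquad f(t)=1-(1-t)^m .
\]
The gradient is $\partial_i\ent(z)=-(\log p_i+\ent(z))/\|z\|_1$. As in \citet{ji}, a \emph{step} with rate $\eta>0$ is
\[
\tilde z_i=\max\big(z_i-\eta\,\partial_i\ent(z),\,0\big),
\]
and zero masses stay zero. We write $\tilde p=\tilde z/\|\tilde z\|_1$. A state is \emph{clipped} if $z_i>0=\tilde z_i$, and \emph{survives} if $\tilde z_i>0$.

It is convenient to measure probabilities in units of $e^{-\ent}$. Put
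\[
Y=e^{\ent(z)},\qquad y_i=Yp_i,\qquad \lambda=\eta/\|z\|_1^2,\qquad \tau=\lambda Y .
\]
Then
\begin{equation}\label{e:bal}
\sum_iy_i=Y\le s,\qquad \sum_iy_i\log y_i=0 .
\end{equation}
Conversely, every positive vector $y$ with $\sum_i y_i\log y_i=0$ arises in this way, from $z=y$. In these units the new masses are $\tilde y_i=y_i+\tau\Delta_i$, where $\Delta_i=\max(\log y_i,-y_i/\tau)$. The total mass is multiplied by $1+\tau\sigma>0$, where $\sigma=\frac1Y\sum_i\Delta_i$, and
\begin{equation}\label{e:change}
\tilde p_i-p_i=\frac{\lambda}{1+\tau\sigma}\,(\Delta_i-\sigma y_i).
\end{equation}
We first collect some consequences of these formulas.

\begin{corollary}\label{c:ent}
\textbf{Entropy decreases at every learning rate.} We have $\ent(\tilde z)<\ent(z)$ unless $p$ is uniform on its support, in which case $\tilde z=z$.
\end{corollary}

The function $\psi(t)=t-t\log t$ increases on $[0,1]$ to $\psi(1)=1$ and decreases afterwards. For $c=e^{\ent(\tilde z)}/\sum_i\tilde y_i$ we have $\sum_i\psi(c\tilde y_i)=e^{\ent(\tilde z)}$. By \eqref{e:bal} it suffices to prove
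\[
\psi(c\tilde y_i)\le y_i-cy_i\log y_i,
\]
with strict inequality if $y_i\ne1$. Note that $\tilde y_i-y_i$ has the sign of $\log y_i$. If $(cy_i-1)\log y_i\ge0$, the step moves $cy_i$ away from $1$, strictly if $y_i\ne1$. Hence
\[
\psi(c\tilde y_i)\le\psi(cy_i)=y_i\psi(c)-cy_i\log y_i\le y_i-cy_i\log y_i .
\]
Otherwise $y_i-cy_i\log y_i>y_i-\log y_i\ge1\ge\psi(c\tilde y_i)$. \done

\begin{corollary}\label{c:norm}
\textbf{The Euclidean norm of the masses never decreases.}
\end{corollary}

Convexity of $t\mapsto\max(t,0)^2$ gives $\tilde y_i^2\ge y_i^2+2\tau y_i\log y_i$. Now sum and use \eqref{e:bal}. Without clipping, this is a familiar property of scale-invariant objectives \citep{salimans}. \done

\begin{corollary}\label{c:mass}
\textbf{Only clipping can increase the total mass.} We have $Y\sigma=E-J$, where
\[
E=\sum_{i\ \mathrm{clipped}}y_i\Big(\log\frac1{y_i}-\frac1\tau\Big),\qquad
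J=\sum_{i\ \mathrm{survives}}(y_i-1)\log y_i .
\]
Each term of $J$ is non-negative, and each term of $E$ is at most $e^{-1-1/\tau}$.
\end{corollary}

Indeed $Y\sigma=\sum_i(\Delta_i-y_i\log y_i)$ by \eqref{e:bal}. The last bound follows by maximizing over $y_i$. \done

\medskip
Call a step \emph{regular} if the most probable states do not lose probability, and \emph{irregular} otherwise. The first half of the next corollary is the single sign change argument of \citet{ji}, with the hypothesis that it needs.

\begin{corollary}\label{c:reg}
\textbf{Only irregular steps can increase expected cardinality.} A regular step does not increase $\sum_i\chi(p_i)$ for any concave $\chi$ with $\chi(0)=0$. An irregular step satisfies
\[
y_{\max}>e,\qquad 0<\frac{\log y_{\max}}{y_{\max}}<\sigma<\frac1e,\qquad E>J>1,\qquad \tau>\frac1{\log s}.
\]
\end{corollary}

Since $1+\tau\sigma>0$, \eqref{e:change} shows that $\tilde p_i\ge p_i$ exactly when $\log y_i\ge\sigma y_i$. This condition defines an interval of values of $y_i$. In a regular step the interval contains $y_{\max}$. So there is a level $\bar p$ such that $\tilde p_i\ge p_i$ exactly when $p_i\ge\bar p$. With $\chi'$ a supergradient,
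\[
\sum_i\big(\chi(\tilde p_i)-\chi(p_i)\big)\le\sum_i\big(\chi'(p_i)-\chi'(\bar p)\big)(\tilde p_i-p_i)\le0 .
\]
In an irregular step some state $i$ gains probability, so $(\log y_i)/y_i>\sigma>(\log y_{\max})/y_{\max}$. The function $(\log y)/y$ increases up to its maximum $1/e$ at $y=e$, which gives the first two claims. Corollary~\ref{c:mass} then gives $se^{-1-1/\tau}\ge E>J>e-1$, and the other two follow. \done

\begin{corollary}\label{c:up}
\textbf{Condition for an increase in expected cardinality.} Suppose that the survivors include a group of bulk states, each of new probability $\beta$, and a group of heavy states, each of new probability $\gamma\in(\beta,1/m]$. Suppose that any other survivor has $\beta\le\tilde p_i\le p_i$. Let $\Gamma$ and $\omega$ be the total probabilities lost by the heavy and by the clipped states. If
\[
\Gamma\,(\gamma/\beta-1)>e\,\omega,
\]
then $\uniq(\tilde z,m)>\uniq(z,m)$.
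\end{corollary}

On $[0,1/m]$ the quantity $-f''(t)/(m(m-1))=(1-t)^{m-2}$ lies in $[1/e,1]$. Taking tangents at the new probabilities gives
\[
\uniq(\tilde z,m)-\uniq(z,m)\ge\sum_i\big(f'(\tilde p_i)-f'(\beta)\big)(\tilde p_i-p_i)
\ge m(m-1)\Big(\frac{\Gamma(\gamma-\beta)}e-\omega\beta\Big)>0 .
\]
\done

\subsection{Expected cardinality after one step}

We begin with a counterexample that can be checked by hand. Let $y$ have one entry $64$, then $64$ entries $2$, then $2048$ entries $1/16$. It satisfies $\sum_iy_i\log_2y_i=384+128-512=0$ and $Y=320$. Take $\tau=6/\log2$, which is the rate $\eta\approx0.027$ for the probability vector $y/320$. The three mass values become $100$, $8$ and $0$. Since $\uniq(z,2)=2-\sum_ip_i^2$,
\[
\uniq(z,2)=2-\frac{4360}{320^2}<1.958,\qquad \uniq(\tilde z,2)=2-\frac{14096}{612^2}>1.962 .
\]
Every counterexample must be fairly large.

\begin{theorem}\label{t:safe}
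\textbf{If $s\le100$ or $m>s$, no learning rate can increase expected cardinality.}
\end{theorem}

By Corollary~\ref{c:reg} we need only consider an irregular step.

\paragraph{Few states.} We show that $s>100$. Put $x_i=\log y_i$, $a=\max_ix_i>1$ and $c=ae^{-a}$. Choose $b\in[0,1)$ with $b^2e^{-b}\le c$, and let $\mu=(1-b)e^{-b}$. From $\sigma>c$, $\Delta_i\le\max(x_i,0)$ and \eqref{e:bal},
\[
\sum_i\Big(\max(x_i,0)-(c+\mu x_i)e^{x_i}\Big)>0 .
\]
The line $b^2e^{-b}+\mu x$ is tangent to $xe^{-x}$ at $b$. It lies above that function for all $x\ge0$, because the function is concave on $[0,2]$ and decreasing beyond $1$. So terms with $x_i\ge0$ are non-positive, and the term with $x_i=a$ equals $-\mu ae^a$. A term with $x_i<0$ is at most $\mu e^{-1-c/\mu}$. Therefore
\[
s>a\exp\big(a+1+b^2/(1-b)\big).
\]
The following choices cover all $a>1$. In each column, the condition on $b$ is checked at the right endpoint and the bound is evaluated at the left endpoint.
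\begin{center}
\begin{tabular}{lcccc}
\toprule
Range of $a$ & $[1,1.6]$ & $[1.6,2.2]$ & $[2.2,2.7]$ & $[2.7,\infty)$\\
Choice of $b$ & $0.8$ & $0.7$ & $0.55$ & $0$\\
$s$ exceeds & $180$ & $110$ & $105$ & $109$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Many draws.} Let $m>s$, $\rho=s/Y\ge1$ and $u(y)=(1-y/Y)^{m-1}$. Write $\sigma=re^{-r}$ with $r>1$. The roots of $\log y=\sigma y$ are $e^r$ and some $y_-\in(1,e)$. By concavity of $f$ and \eqref{e:change}, it suffices to prove
\begin{equation}\label{e:many}
\sum_i\big(u(y_i)-u(y_-)\big)(\Delta_i-\sigma y_i)\le0 .
\end{equation}
Terms with $1\le y_i\le e^r$ are non-positive. For $y_i<1$, Bernoulli's inequality gives $u(y_i)\ge u(1)(1+\rho(1-y_i))$, so the term is at most $-u(1)\sigma\rho\,y_i(1-y_i)$. For $y_i=e^{r+v}$ with $v>0$, Lemma~\ref{l:elem}(i) bounds the term by
\[
u(1)(\sigma y_i-\log y_i)=u(1)\sigma y_i\log y_i\Big(\frac1{r+v}-\frac{e^{-v}}r\Big)\le\frac{u(1)\sigma y_i\log y_i}{r+3}.
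\]
So \eqref{e:many} follows if $B/(r+3)\le\rho P$, where
\[
B=\frac1Y\sum_{y_i>1}y_i\log y_i=\frac1Y\sum_{y_i<1}y_i\log\frac1{y_i},\qquad P=\frac1Y\sum_{y_i<1}y_i(1-y_i).
\]
Note that $\sigma\le B$. Lemma~\ref{l:elem}(ii) with $\alpha=r+1+\log\rho\le(r+1)\rho$ gives
\[
B\le\alpha P+e^{-r-1}\le(r+1)\rho P+\frac B{er}.
\]
Since $1-1/(er)\ge(r+1)/(r+3)$, we obtain $B/(r+3)\le\rho P$. \done

\medskip
Let $\lambda_*(s,m)$ be the infimum of the rates at which one step from some probability vector on $s$ states increases $\uniq(\cdot,m)$. It is $\infty$ if there is no such rate.

\begin{theorem}\label{t:step}
\textbf{For fixed $m$, the threshold for one step is $(2+o(1))/(s\log s)$.} More precisely, let $R=\max\{3,\min(\sqrt{s\log s},\,s/m)\}$ and $\ell=\log R$. Uniformly over all $s,m\ge2$,
\[
\frac1{s\,\lambda_*(s,m)}=\ell-3\log\ell+O(1).
\]
Moreover, there is an absolute constant $C$ such that, whenever $R$ is large enough, a single probability vector gives an increase at every rate $\lambda\ge1/(s(\ell-3\log\ell-C))$.
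\end{theorem}

\paragraph{Smaller rates are safe.} Let $A=1/(s\lambda)\ge\ell-3\log\ell+K$, where $K$ is a large absolute constant. In particular $A\ge\max(2,\ell/2)$. Suppose that the step increases $\uniq$. Then it is irregular, and $m\le s$ by Theorem~\ref{t:safe}. Put $\rho=s/Y$ and $D=1/\tau=A\rho$.

Call a state \emph{deep} if $y_i<e^{-D}$. Deep states are clipped, and they are exactly the states that contribute positively to $E$. Let $N\ge1$ be their number and $W$ the sum of their $y_i$, and put $v=\log(N/W)-D>0$. Jensen's inequality gives
\begin{equation}\label{e:Wv}
Y\sigma+J=E\le Wv=Ne^{-D}\,ve^{-v}.
\end{equation}
With $\psi$ as in Corollary~\ref{c:ent}, the numbers $1-\psi(y_i)$ are non-negative and have sum at most $s-Y$. They are at least $1/2$ on deep states, so $N\le2(\rho-1)Y$. We also have $2(\rho-1)e^{-A\rho}\le e^{-A}/A$ and $(1+v)^2ve^{-v}\le3$. Hence
\begin{equation}\label{e:J}
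(1+v)^2\,\frac JY\le\frac{3e^{-A}}A\le\kappa\,\frac{\ell^2}R,\qquad\text{where }\kappa=6e^{-K}\le1 .
\end{equation}

Define $\phi(y)=(1-u(y))/(1-u(1))$, where again $u(y)=(1-y/Y)^{m-1}$. This function is concave and increasing, with $\phi(0)=0$ and $\phi(1)=1$. Since $1-u(1)\ge(m-1)/(Y+m-1)$,
\[
\phi(y)\le1+\frac Y{m-1},\qquad \phi(y)\le(1+\rho)y .
\]
The second bound gives $\phi(y_i)\le1/2$ on deep states. As $\uniq$ increases, concavity of $f$ and \eqref{e:change} give
\[
\sum_i(\phi(y_i)-1)(\Delta_i-\sigma y_i)<0 .
\]
Each product $(\phi(y_i)-1)\Delta_i$ is non-negative, and the deep states contribute at least $DW/2$. Also $\sigma\le Wv/Y$ by \eqref{e:Wv}. Therefore
\begin{equation}\label{e:V}
\frac\ell4\le\frac D2<vV,\qquad\text{where }V=\frac1Y\sum_{y_i>1}y_i(\phi(y_i)-1).
\end{equation}

We claim that $\phi(y_i)-1\le\min(y_i-1,2R)$ whenever $y_i>1$. The first bound holds by concavity. If $R\ge s/m$, the second follows from $Y/(m-1)\le2R$. Otherwise $\sqrt{s\log s}\le R<s$, so $s\le R^2/\ell$. Then \eqref{e:J} gives $(y_i-1)\log y_i\le J\le R\log R$, so $y_i-1\le R$. This proves the claim.

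There are at most $Y$ states with $1<y_i\le e$, and they satisfy $(y_i-1)^2\le e(y_i-1)\log y_i$. By the Cauchy--Schwarz inequality they contribute at most $e^{3/2}\sqrt{J/Y}$ to $V$. States with $y_i>e$ satisfy $y_i\le2(y_i-1)$ and $\min(y_i,2R)\le(2R/\ell)\log y_i$, so they contribute at most $4RJ/(\ell Y)$. By \eqref{e:J}, $vV\le(5\sqrt\kappa+4\kappa)\ell$. For large $K$ this contradicts \eqref{e:V}.

\paragraph{Larger rates fail.} For bounded $R$ there is nothing more to prove, since $1/(s\lambda_*)\ge0$. So let $R\to\infty$; all estimates are uniform in $s$ and $m$. As $(\log t)/t^2$ decreases for $t\ge3$ and $R\le\sqrt{s\log s}$, we have $s\ell/R^2\ge1/2$. Put
\[
T=\frac R2,\qquad w=\frac{100\ell^2}R,\qquad k=\Big\lceil\frac{64s\ell}{R^2}\Big\rceil,\qquad N=\Big\lceil\frac s\ell\Big\rceil,\qquad n=s-k-N .
\]
Let $y$ have $k$ heavy entries $T$, $n$ bulk entries $e^b$ and $N$ light entries $e^{-d}$, where
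\[
Ne^{-d}=ws,\qquad nbe^b=wsd-kT\log T .
\]
Then \eqref{e:bal} holds, and
\[
d=\ell-3\log\ell+O(1),\quad kT\log T\le0.33\,ws,\quad b\sim w\ell,\quad s\ge Y\ge n=s(1-O(1/\ell)).
\]

Take any $\lambda\ge1/(n(d-1))$, and note that $n(d-1)=s(\ell-3\log\ell+O(1))$. Then $1/\tau\le d-1\le\ell$, so the light states are clipped and $E\ge ws$. Also $J\le0.33\,ws+O(sb^2)$, so $\sigma\ge0.6\,w$. Since $(\log T)/T=o(w)$, \eqref{e:change} shows that the heavy states lose probability. In particular $\gamma\le T/Y\le1/m$. The other quantities in Corollary~\ref{c:up} satisfy
\[
\omega\sim w,\qquad\Gamma\ge\frac{30\ell}R\cdot\frac{\tau\sigma}{1+\tau\sigma},\qquad\frac\gamma\beta=\frac{T+\tau\log T}{e^b+\tau b}.
\]
If $\tau b\le1$, then $\gamma/\beta\ge(\frac14-o(1))R$, while $\tau\ge1/\ell$ gives $\Gamma\ge15w/R$. So $\Gamma(\gamma/\beta-1)\ge(3.75-o(1))w>e\omega$.

If $\tau b>1$, then $\tau\sigma\ge1/(2\ell)$, so $\Gamma\ge10/R$. Moreover $\gamma/\beta\ge\min(Te^{-b},b^{-1}\log T)\sim1/w$. So $\Gamma(\gamma/\beta-1)\ge(0.1-o(1))/\ell^2>e\omega$. In both cases $\uniq$ increases. \done

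\subsection{Expected cardinality along a run}

A rate that is safe at the first step may fail later, because $\lambda=\eta/\|z\|_1^2$ grows as the total mass shrinks. Let $\eta_*(s,m)$ be the infimum of the constant rates for which some run, started at a probability vector on $s$ states, contains a step that increases $\uniq(\cdot,m)$. Define
\[
c_*=\min_{0<w<1,\ g>0}F(w,g),\qquad F(w,g)=\frac{27}{4g^3}\Big(\frac{e^g}{w(1-w)}+\frac1{w^2}\Big).
\]
The minimum exists because $F$ diverges at the boundary of its domain and as $g\to\infty$. Numerically $c_*\approx21.0$, near $(w,g)=(0.52,3.12)$.

\begin{theorem}\label{t:run}
\textbf{The threshold for a whole run is $(c_*+o(1))(\log s/s)^2$.} As $s\to\infty$, we have $\eta_*(s,m)\ge(c_*-o(1))(\log s/s)^2$ uniformly in $m$. If $m=o(s)$, then also $\eta_*(s,m)\le(c_*+o(1))(\log s/s)^2$, and the runs that show this can start arbitrarily close to the uniform distribution.
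\end{theorem}

Both directions use the rate measured in the Euclidean norm,
\[
Q=\frac\eta{\|z\|_2^2}=\frac{\tau Y}{\sum_iy_i^2}.
\]

\paragraph{Smaller rates are safe.} A probability vector has $\|z\|_2^2\ge1/s$. By Corollary~\ref{c:norm}, $Q\le\eta s$ throughout the run. So it suffices to show that every irregular step has $Q\ge(c_*-o(1))(\log s)^2/s$. We may assume $Q\le c_*(\log s)^2/s$.

Since $\tau>1/\log s$, we have $\sum_iy_i^2\ge Ys/(c_*\log^3s)$. Call a state \emph{giant} if $y_i>h=s/\log^4s$. The other states contribute at most $hY=o(\sum_iy_i^2)$ to this sum. With $\Theta=\sum_{\mathrm{giant}}y_i\log y_i>0$, it follows that $\sum_iy_i^2\le(1+o(1))(\Theta/\log s)^2$. Hence
\begin{equation}\label{e:Q}
Q\ge(1-o(1))\,\frac{s\tau Y}{\Theta^2}\cdot\frac{\log^2s}s .
\end{equation}
By \eqref{e:bal} and $y\log(1/y)\le\sqrt y$, we have $\Theta\le\sqrt{sY}$. So \eqref{e:Q} implies $\tau=O(1)$.

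Let the clipped states number $N$ and have $\sum y_i=W$. Let the survivors that are not giant number $n$ and have $\sum y_i=M$. Corollary~\ref{c:reg} and Jensen's inequality give
\[
\max(1,\Theta/2)\le J<E\le W\log(s/W)\le\sqrt{sW}.
\]
Thus $W>1/s$ and $\Theta\le4W\log s$. Consequently $\sum_{\mathrm{giant}}\log y_i\le\Theta/h=o(W/\tau)$. Since $\sum_i\Delta_i>0$, the sum of $\log y_i$ over the other $n$ survivors is at least $(1-o(1))W/\tau$. In particular $n\ge1$. Put
\[
b=\log\frac Mn,\qquad d=\log\frac NW,\qquad g=b+d,\qquad w=\frac W{M+W}.
\]
Concavity of $\log$ gives $nb\ge(1-o(1))W/\tau$. Convexity of $y\log y$ and \eqref{e:bal} give $\Theta\le Wd-Mb$. Together with $s\ge n+N$, these inequalities read
\[
\tau\ge(1-o(1))\frac{we^b}{(1-w)b},\qquad \frac\Theta{M+W}\le wg-b,\qquad \frac s{M+W}\ge\frac{1-w+we^g}{e^b},
\]
and they show that $0<b<wg$. Using also $Y\ge M+W$,
\[
\frac{s\tau Y}{\Theta^2}\ge(1-o(1))\frac{w(1-w+we^g)}{(1-w)\,b\,(wg-b)^2}\ge(1-o(1))F(w,g).
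\]
The last step uses $b(wg-b)^2\le4(wg)^3/27$, with equality at $b=wg/3$. Now \eqref{e:Q} gives the claim.

\paragraph{A run that fails.} We construct one bad step with nearly the least possible $Q$, and then run gradient descent backwards from it. Fix $\varepsilon>0$ and a minimizer $(w,g)$ of $F$. Define the constants
\[
b=\frac{wg}3,\qquad d=g-b,\qquad\nu=\frac{e^b}{1-w+we^g},\qquad\tau=(1+\varepsilon)\frac{we^b}{(1-w)b}.
\]
Put
\[
T=\sqrt{s/m},\qquad k=\lceil sT^{-3/2}\rceil,\qquad N=\lfloor w\nu e^ds\rfloor,\qquad n=s-1-k-N .
\]
Then $T\to\infty$, $kT\log T=o(s)$, $Ne^{-d}\sim w\nu s$ and $ne^b\sim(1-w)\nu s$. Let $y$ have $k$ heavy entries $T$, $n$ bulk entries $e^b$, $N$ light entries $e^{-d}$, and one entry $G$ chosen so that \eqref{e:bal} holds:
\[
G\log G=Nde^{-d}-nbe^b-kT\log T\sim\nu(wg-b)s .
\]
Thus $G\sim\nu(wg-b)s/\log s$ and $Y\sim\nu s$.

Take a step from $z=y$ with rate $\eta=\tau Y$. Since $wd>(1-w)b$, we have $\tau d>1$, so the light states are clipped. Therefore
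\[
\tau\sigma=\frac{\tau nb-Ne^{-d}+o(s)}Y\longrightarrow\varepsilon w .
\]
By \eqref{e:change}, the heavy states and the state of mass $G$ lose probability. In Corollary~\ref{c:up}, $\Gamma$ has order $kT/Y\asymp T^{-1/2}$, the ratio $\gamma/\beta$ has order $T$, and $\gamma\le T/Y=o(1/m)$. So $\Gamma(\gamma/\beta-1)\to\infty$, and the step increases $\uniq$ for large $s$. It has
\[
Q\le\frac{\tau Y}{G^2}=\big((1+\varepsilon)c_*+o(1)\big)\frac{\log^2s}s .
\]

In particular $\eta\log s=o(\|y\|_2^2)$. By Lemma~\ref{l:back}, some run with rate $\eta$ reaches $y$ from a vector $z^0$ with $\|z^0\|_2^2\ge(1-o(1))\|y\|_2^2$ whose normalization is as close to uniform as we wish. We can therefore arrange $\|z^0\|_1^2\ge(1-o(1))s\|y\|_2^2$. Divide all masses by $\|z^0\|_1$ and the rate by $\|z^0\|_1^2$. This changes none of the distributions. The run now starts at a probability vector and has rate at most $(1+o(1))Q/s$. As $\varepsilon$ was arbitrary, the proof is complete. \done

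\medskip
We next find the best guarantee that holds with no condition on the rates. Let $\mathcal B(s,m)$ be the supremum of $\uniq(z^t,m)/\uniq(z^0,m)$ over all initial vectors $z^0$ on $s$ states, all sequences of positive rates, and all times $t$.

\begin{theorem}\label{t:factor}
\textbf{Expected cardinality can grow by a factor $(\frac12+o(1))\log s/\log\log s$, and by no more.} More precisely, as $L=\log(s/m)\to\infty$, uniformly in $m$,
\[
\mathcal B(s,m)=(1+o(1))\Big(\frac1m+\frac{2\log L}L\Big)^{-1}.
\]
One step from a probability vector attains this factor, at any rate $\eta\ge1/m$.
\end{theorem}

For fixed $m$, a single step can thus move expected cardinality across its entire range, from $1+o(1)$ to $m-o(1)$.

\paragraph{Upper bound.} Let $M=\max(m,e^{\ent(z^0)})$ and $S(z)=\sum_i\min(1,Mp_i)$, so that $S(z)\ge\uniq(z,m)$. We claim that $S$ never increases along the run. For regular steps this is Corollary~\ref{c:reg}. In an irregular step $\sigma>0$, so a state that gains probability has $y_i>1$. By Corollary~\ref{c:ent} it has $p_i>1/M$, and its term in $S$ already equals $1$. This proves the claim, and hence
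\begin{equation}\label{e:S}
\uniq(z^t,m)\le\min\big(m,S(z^0)\big).
\end{equation}

Write $U=\uniq(z^0,m)\in[1,m]$ and $\theta=1/\log L$. Let $\varepsilon$ be the total initial probability of the states with $p_i\le\theta/m$, and let $k$ be the number of other states. The former have $f(p_i)\ge(1-\theta)mp_i$, and the latter have $f(p_i)\ge\max(p_i,\theta/2)$. Thus
\begin{equation}\label{e:U}
U\ge1-\varepsilon+(1-\theta)m\varepsilon,\qquad k\le2U/\theta,\qquad\varepsilon\le2U/m .
\end{equation}
The last bound implies $\varepsilon\log(m/U)\le1$. Splitting the entropy over the two groups gives
\[
\ent(z^0)\le\log2+(1-\varepsilon)\log(2U/\theta)+\varepsilon\log s\le\log(4U/\theta)+\varepsilon L+1 .
\]
Therefore
\[
S(z^0)\le k+\varepsilon M\le U\big(2/\theta+2+11\,\varepsilon e^{\varepsilon L}/\theta\big).
\]

Let $r=\uniq(z^t,m)/U$ and $\varepsilon_0=(2\log L-4\log\log L)/L$. If $\varepsilon\le\varepsilon_0$, then \eqref{e:S} gives both $r\le m$ and $r=O(L/\log^2L)$. If $\varepsilon>\varepsilon_0$, then \eqref{e:U} gives $r\le m/(1-\varepsilon_0+(1-\theta)m\varepsilon_0)$. In either case $r\,(1/m+2\log L/L)\le1+o(1)$.

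\paragraph{Construction.} Now let $\varepsilon=(2\log L+4\log\log L)/L$. Take $k=\lceil m/L\rceil$ heavy states, $n=\lceil m\log^2L\rceil$ bulk states and $N=s-k-n$ light states. Give the groups total probabilities $1-\varepsilon-1/L$, $1/L$ and $\varepsilon$, each spread evenly. Then
\[
\uniq(z,m)\le k+m(\varepsilon+1/L)\le1+(2+o(1))\frac{m\log L}L .
\]
For large $L$ we have $n\ge k$, $N\ge s/2$ and $k\le m/2$. So $\ent(z)\ge\log k+\varepsilon\log(N/k)\ge\log k+\varepsilon L$, which gives $Y\ge mL\log^4L$.

It follows that the bulk states have $b=\log y_i\ge1$. A heavy state is at most $L^3$ times as probable as a bulk state, so it has $\log y_i\le4b\log L$. Light states have $p_i<1/s$, so they lose mass. After a step with $\eta\ge1/m$, the bulk has mass at least $\eta nb$. All other states together have mass at most $1+4\eta kb\log L=o(\eta nb)$. So probability $1-o(1)$ is spread evenly over $n$ states, with $m/n\to0$. Hence $\uniq(\tilde z,m)\ge(1-o(1))m$.

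\paragraph{Maximum over $m$.} Since $f(p)\ge\frac12\min(1,mp)$, \eqref{e:S} gives $\mathcal B(s,m)\le2\max(1,e^L)$, which is bounded when $L$ is bounded above. For large $L\le\log s$, the formula just proved is at most $(\frac12+o(1))\log s/\log\log s$. The choice $m=\lceil\log s\rceil$ attains this value. \done

\section{Continuous variable case}

\citet{ji} pass to continuous variables by refining a finite partition. For expected cardinality, no fixed step size remains safe in this limit.

Consider an unnormalized density $\pi$ on $[0,1]$, and let $h(\pi)$ be the differential entropy of $\pi/\!\int\!\pi$. The $L^2$ gradient of $h$ is $-\big(\log(\pi/\!\int\!\pi)+h(\pi)\big)/\!\int\!\pi$. Suppose that $\pi$ equals $sz_i$ on the $i$th of $s$ equal cells. Then $h(\pi)=\ent(z)-\log s$, and a clipped $L^2$ gradient step of size $\xi$ is exactly a step on $z$ with rate $\eta=\xi/s$.

\begin{corollary}
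\textbf{Every step size fails on all sufficiently fine partitions.} Fix $\xi>0$ and $m\ge2$. For every large $s$, there is a probability density on $[0,1]$ for which one clipped $L^2$ gradient step of size $\xi$ reduces differential entropy and increases the expected number of the $s$ cells occupied by $m$ draws.
\end{corollary}

Indeed, the distribution in Theorem~\ref{t:step} fails at all rates above $(2+o(1))/(s\log s)$, and these eventually include $\xi/s$. Entropy decreases by Corollary~\ref{c:ent}. \done

\appendix
\section{Lemmas}

\begin{lemma}\label{l:back}
\textbf{Positive vectors can be reached from nearly uniform ones.} Let $v\in\mathbb R_{>0}^s$ and $\eta>0$ satisfy $\|v\|_2^2>4\eta\log s$. There are positive vectors $v^0=v,v^1,v^2,\dots$ such that a step with rate $\eta$ maps $v^{j+1}$ to $v^j$, every $v^j$ satisfies $\|v^j\|_2^2\ge\|v\|_2^2-2\eta\log s$, and $v^j/\|v^j\|_1$ tends to the uniform distribution.
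\end{lemma}

We invert a gradient step by a proximal step, as in \citet{lee}. See also \citet{josz} on reachability. The gradient of entropy is not Lipschitz, so we give a direct argument.

Suppose that $v^j$ has been constructed and satisfies
\begin{equation}\label{e:ind}
\|v^j\|_2^2\ge\|v\|_2^2-2\eta\big(\ent(v^j)-\ent(v)\big).
\end{equation}
Then $\|v^j\|_2^2>2\eta\log s$. Maximize $\ent(z)-\|z-v^j\|_2^2/(2\eta)$ over non-zero $z\ge0$. Any point at least as good as $v^j$ lies in the closed ball of radius $\sqrt{2\eta\log s}$ about $v^j$. This ball excludes the origin, so a maximizer $v^{j+1}$ exists. It is positive, because raising a zero coordinate to $\delta$ gains entropy of order $\delta\log(1/\delta)$ at a cost of $O(\delta)$. Stationarity gives $v^j=v^{j+1}-\eta\nabla\ent(v^{j+1})$, which is a step without clipping.

By \eqref{e:bal}, $\nabla\ent(z)$ is orthogonal to $z$. Combining this with maximality gives
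\[
\|v^j\|_2^2-\|v^{j+1}\|_2^2=\|v^{j+1}-v^j\|_2^2\le2\eta\big(\ent(v^{j+1})-\ent(v^j)\big).
\]
This proves \eqref{e:ind} for $j+1$, and with it the norm bound. It also shows that the sequence is bounded and that its increments tend to zero. Hence $\|v^j\|_1\nabla\ent(v^j)\to0$. The coordinates of this vector are the numbers $-\log y_i$ associated with $v^j$. So all $y_i$ tend to $1$, and the normalized vectors tend to the uniform distribution. \done

\begin{lemma}\label{l:elem}
\textbf{Two elementary inequalities.}
\begin{enumerate}
\item[(i)] For $r>0$ and $v\ge0$, we have $\frac1{r+v}-\frac{e^{-v}}r\le\frac1{r+3}$.
\item[(ii)] For $0<y\le1$ and real $\alpha$, we have $y\log(1/y)\le\alpha y(1-y)+e^{-\alpha}$.
\end{enumerate}
\end{lemma}

In (i) we may assume $v<3$. The claim is equivalent to $(3-v)e^v\le3+v+r+3v/r$. The left side has derivative at most $e$, so it is at most $3+ev$. The right side is at least $3+v+2\sqrt{3v}\ge3+3v$.

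For (ii), the inequality $y\log(1/y)\le1-y$ gives $\log(1/y)\le(1-y)(1+\log(1/y))$. Therefore
\[
y\log(1/y)-\alpha y(1-y)\le(1-y)\,y\big(1-\alpha+\log(1/y)\big)\le e^{-\alpha},
\]
since $y(1-\alpha+\log(1/y))$ has maximum $e^{-\alpha}$ over $y>0$. \done

\end{document}
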